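\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\RM}{\hat{R}_{MPU}}
\newcommand{\RC}{\hat{R}_{CMPU}}

\title{A Short Proof of the Estimation Error Bound for\\
Constraint Multi-class Positive and Unlabeled Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint multi-class positive and unlabeled learning (CMPU) was introduced by Zhang, Cen and Zhang to train entity recognizers from incomplete annotations. Its main guarantee is an estimation error bound, whose proof controls a nonlinear risk estimator uniformly over the function class. We show that this step is unnecessary. The CMPU objective is an unbiased estimator plus a non-negative penalty, so the penalty has to be bounded only at the best classifier. The resulting proof takes a few lines, has smaller constants, needs the margin condition at one function only, and removes the exponential remainder. We also give a short proof of the accompanying consistency theorem with its stated constants, avoiding a false intermediate estimate in the original argument.
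\end{abstract}

\noindent\textbf{Keywords:} Positive and Unlabeled Learning, Distant Supervision, Estimation Error, Rademacher Complexity

\section{Introduction}
Named entity recognition (NER) systems are often trained on text that has been labeled automatically with a dictionary. A token missed by the dictionary may still belong to an entity, so such data are naturally treated as positive and unlabeled (PU). The classification risk has an unbiased estimator in the PU model, but that estimator contains a subtraction which flexible models exploit to overfit. Zhang, Cen and Zhang \cite{cmpu} proposed CMPU, which keeps the estimated risk of the negative class above $\lambda$ times that of the positive classes.

The main theorem of \cite{cmpu}, its Theorem 3.2, bounds the estimation error of the CMPU minimizer. The argument follows Kiryo et al.\ \cite{kiryo}. It bounds the probability that the constraint is active and deduces a bias bound for every function in the class. It then carries a symmetrization argument through the maximum that defines the estimator, which gives a two-sided uniform deviation bound.

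However, the estimation error can be bounded with much less. At the learned classifier we need only a lower bound on the objective, and the unbiased estimator is one. An upper bound is needed only at the best classifier, which does not depend on the data. Uniform convergence is therefore required only for ordinary sample means.

The contributions of this paper are as follows:
\begin{itemize}
\item We give a short proof of the estimation error bound from McDiarmid's inequality and the textbook Rademacher bound for a sample mean. It uses neither the consistency theorem nor the probability that the constraint is active.
\item The same proof gives a stronger statement. The coefficients $16+8\lambda$ and $8$ become $6+2\lambda$ and $4$, the exponential remainder disappears, and the margin condition is weakened.
\item We prove the consistency theorem of \cite{cmpu} in a slightly sharper form, by observing that the bias enters a two-sided tail bound only through its square.
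\end{itemize}

\section{Related Work}
\subsection{Distantly Supervised NER}
Peng et al.\ \cite{peng} apply binary PU learning to dictionary-labeled text. Zhou et al.\ \cite{zhou} formulate the task as multi-class PU learning and add confidence scores. Zhang, Cen and Zhang \cite{cmpu} introduce the constraint factor $\lambda$. The estimator studied here and the original forms of both theorems are theirs.

\subsection{PU Learning}
Du Plessis et al.\ \cite{duplessis} construct an unbiased PU risk estimator, and Niu et al.\ \cite{niu} bound its estimation error by Rademacher complexities. Kiryo et al.\ \cite{kiryo} propose the non-negative estimator, which is the case $C=1$, $\lambda=0$ below. Their Theorem 4 is the closest predecessor of the CMPU bound. They note that their estimator dominates the unbiased one. They also explain that the maximum makes their uniform deviation lemma much harder and doubles its coefficients, and they attribute this loss to the proof technique.

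Later work keeps this form of guarantee. Lu et al.\ \cite{lu} treat general Lipschitz corrections, and Hien et al.\ \cite{hien} treat anomaly detection. Both assume a positive margin over the whole class and obtain an exponential remainder. Su et al.\ \cite{su} give a consistency bound with such a remainder for learning from label-subset queries, and Wang et al.\ \cite{wang} review recent uses of risk correction.

Our ingredients are classical. Discarding a non-negative penalty at the minimizer and paying for it at a fixed competitor is the usual first step for regularized estimators \cite[Chapter 13]{ssbd}. Adjoining the zero function to a class is also a familiar device, and we handle the unbiased part as in \cite{niu}. What we add is the observation that these replace the uniform deviation lemma of \cite{kiryo,cmpu}. We do not know of an earlier proof of these bounds along this route.

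\section{Methodology}
This section recalls the model of \cite{cmpu}, rewrites the estimator in penalized form, and states the results.

\subsection{Learning Setup}
Let $(\bx,y)$ be a random pair with $y\in\{0,1,\dots,C\}$, where $0$ is the negative class. Write $\pi_i=P(y=i)$, let $p$ be the law of $\bx$, and let $p_{P_i}$ be its law given $y=i$. We observe $n_{P_i}$ points $\bx_j^{P_i}$ from $p_{P_i}$ for each $1\le i\le C$, and $n_U$ points $\bx_j^U$ from $p$. All points are independent.

Let $\cH$ be a class of functions with values in $[-C_f,C_f]$, and let the loss satisfy $0\le\ell(t,y)\le C_\ell$ for $|t|\le C_f$. Real-valued predictions are the setting of the theorems in \cite{cmpu}; a remark below covers vector-valued ones. As usual, the minimizers we name are assumed to exist and suprema are assumed measurable. The risk is $R(f)=\E\,\ell(f(\bx),y)$. Define
\begin{gather*}
\hat R_P^+(f)=\sum_{i=1}^C\frac{\pi_i}{n_{P_i}}\sum_{j=1}^{n_{P_i}}\ell(f(\bx_j^{P_i}),i),\qquad
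\hat R_P^-(f)=\sum_{i=1}^C\frac{\pi_i}{n_{P_i}}\sum_{j=1}^{n_{P_i}}\ell(f(\bx_j^{P_i}),0),\\
\hat R_U^-(f)=\frac1{n_U}\sum_{j=1}^{n_U}\ell(f(\bx_j^U),0),
\end{gather*}
and denote their expectations by $R_P^+(f)$, $R_P^-(f)$ and $R_U^-(f)$. The Rademacher complexity is
\[
\fR_{n,q}(\cH)=\E\sup_{f\in\cH}\frac1n\sum_{j=1}^n\sigma_jf(\bx_j),
\]
where the points $\bx_j\sim q$ and the uniform signs $\sigma_j$ are independent.

\subsection{CMPU Learning}
The multi-class PU (MPU) estimator is
\[
\RM(f)=\hat R_P^+(f)-\hat R_P^-(f)+\hat R_U^-(f).
\]
Its mean is $R(f)$, since $R_P^+(f)$ is the contribution of $\{y\ne0\}$ to the risk and $R_U^-(f)-R_P^-(f)$ is that of $\{y=0\}$. For $\lambda\ge0$, the CMPU estimator is
\[
\RC(f)=\hat R_P^+(f)+\max\bigl\{\lambda\hat R_P^+(f),\ \hat R_U^-(f)-\hat R_P^-(f)\bigr\}.
\]
Put $\hat G(f)=\lambda\hat R_P^+(f)+\hat R_P^-(f)-\hat R_U^-(f)$ and $[z]_+=\max\{z,0\}$. Then
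\begin{equation}\label{penalty}
\RC(f)=\RM(f)+[\hat G(f)]_+=\max\bigl\{\RM(f),\ (1+\lambda)\hat R_P^+(f)\bigr\}.
\end{equation}
Let $G(f)=\E\hat G(f)$. The margin condition of \cite{cmpu} is $R_U^-(f)-R_P^-(f)-\lambda R_P^+(f)\ge\alpha$, that is, $G(f)\le-\alpha$. The sign $\alpha>0$ is specified in the appendix of that paper.

\subsection{Theoretical Results}
Let $\hat f_{CMPU}$ minimize $\RC$ over $\cH$, and let $f^*$ minimize $R$ over $\cH$. We abbreviate
\begin{gather*}
\chi=\sum_{i=1}^C\frac{\pi_i}{\sqrt{n_{P_i}}}+\frac1{\sqrt{n_U}},\qquad C_\lambda=\max\{2,1+\lambda\},\qquad K=\Bigl((1+\lambda)\sum_{i=1}^C\pi_i+1\Bigr)C_\ell,\\
\fR_P=\sum_{i=1}^C\pi_i\fR_{n_{P_i},p_{P_i}}(\cH),\qquad \fR_U=\fR_{n_U,p}(\cH).
\end{gather*}
Theorem \ref{consistency} concerns a fixed function, and Theorem \ref{main} is the main result. Their proofs are in the Appendix and are independent of each other.

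\begin{Theorem}[Consistency]\label{consistency}
Fix $f\in\cH$ with $G(f)\le-\alpha$ for some $\alpha\ge0$, and let $0<\delta<1$. With probability at least $1-\delta$,
\[
|\RC(f)-R(f)|\le C_\delta C_\lambda\chi+\min\{K,\ C_\delta C_\lambda\chi\}\,\Delta_f,
\]
where
\[
C_\delta=C_\ell\sqrt{\ln(2/\delta)/2},\qquad
\Delta_f=\exp\left(-\frac{2(\alpha/C_\ell)^2}{(1+\lambda^2)\sum_{i=1}^C\pi_i^2/n_{P_i}+1/n_U}\right).
\]
\end{Theorem}

Replacing the minimum by $K$ gives Theorem 3.1 of \cite{cmpu}. The form above yields the rate $\mathcal O_p(\chi)$ even when $\alpha=0$.

\begin{Theorem}[Estimation error bound]\label{main}
Suppose that (a) $G(f^*)\le0$; (b) $\cH=-\cH$; (c) each $\ell(\cdot,y)$ is $L_\ell$-Lipschitz on the prediction interval $[-C_f,C_f]$. Let $0<\delta<1$ and $C'_\delta=C_\ell\sqrt{\ln(1/\delta)/2}$. With probability at least $1-\delta$,
\begin{equation}\label{new}
R(\hat f_{CMPU})-R(f^*)\le(6+2\lambda)L_\ell\fR_P+4L_\ell\fR_U+2C'_\delta C_\lambda\chi.
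\end{equation}
\end{Theorem}

Theorem 3.2 of \cite{cmpu} assumes (b), (c) and $G\le-\alpha$ on $\cH$, and bounds the same quantity by
\begin{equation}\label{old}
(16+8\lambda)L_\ell\fR_P+8L_\ell\fR_U+2C'_\delta C_\lambda\chi+2K\Delta_f.
\end{equation}
All terms are non-negative, so Theorem \ref{main} implies it at every sample size and confidence level.

\medskip
\noindent\textbf{Remark:} Suppose that predictions lie in $[-C_f,C_f]^m$ and the loss is $L_\ell$-Lipschitz for the Euclidean norm. Define $\fR_{n,q}$ with $\sum_{j,k}\sigma_{jk}f_k(\bx_j)$ in place of $\sum_j\sigma_jf(\bx_j)$. Maurer \cite{maurer} proves that $\fR_{n,q}(\phi\circ\mathcal F)\le\sqrt2\,L\,\fR_{n,q}(\mathcal F)$ for a vector-valued class $\mathcal F$ and a real $L$-Lipschitz function $\phi$. With this in place of scalar contraction, our proof gives \eqref{new} with $\sqrt2L_\ell$ in place of $L_\ell$, which is still at most \eqref{old}. Theorem \ref{consistency} and its proof need no change.

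\section{Comparison with the Existing Proof}
Table \ref{comparison} lists what each proof of the estimation error bound has to establish. Both rely on McDiarmid's inequality, symmetrization and contraction. We use the last two only for a single sample mean, in their textbook form.

\begin{table}[ht]
\centering\small
\caption{Steps in the two proofs of the estimation error bound.}\label{comparison}
\begin{tabular}{lll}
\toprule
Step & Route of \cite{kiryo,cmpu} & This paper\\
\midrule
Probability that the constraint is active & needed & not needed\\
Margin condition and bias bound & on all of $\cH$ & at $f^*$ only\\
Uniform deviation of the corrected estimator & needed & not needed\\
Symmetrization through the maximum & needed & not needed\\
Rademacher complexity with absolute values & needed & not needed\\
\bottomrule
\end{tabular}
\end{table}

The first step of the existing proof also contains an error. One positive point can move $\hat G(f)$ by $(1+\lambda)C_\ell\pi_i/n_{P_i}$, so McDiarmid's inequality produces $(1+\lambda)^2$ where $\Delta_f$ has $1+\lambda^2$. The resulting bias estimate $\E\RC(f)-R(f)\le K\Delta_f$, which \cite{cmpu} uses for both theorems, can fail.

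For an example, take $C=1$, $\pi_1=1/2$, $\lambda=C_f=C_\ell=1$ and $\ell(t,y)=|t|$. Let $f(\bx)$ be uniform on $\{0,1\}$ in the positive class and equal to $1$ in the negative class, so that we may take $\alpha=1/4$. Let $n_{P_1}=n$ and $n_U=n^2$, and let $B$ be binomial with parameters $n$ and $1/2$. Jensen's inequality over the unlabeled sample and Stirling's formula show that the bias satisfies
\[
\E[\hat G(f)]_+\ge\E\bigl[B/n-\tfrac34\bigr]_+=e^{-(\kappa+o(1))n},\qquad
\kappa=\tfrac34\ln\tfrac32+\tfrac14\ln\tfrac12<0.14.
\]
On the other hand, $K\Delta_f=e^{-(1/4+o(1))n}$. Our proofs show that both theorems of \cite{cmpu} nevertheless hold with $\Delta_f$ exactly as printed there.

\section{Conclusion}
Viewing the CMPU constraint as a non-negative penalty reduces its estimation error bound to one Rademacher estimate for linear statistics and one application of McDiarmid's inequality. The case $C=1$, $\lambda=0$ also sharpens Theorem 4 of \cite{kiryo}, and confirms its authors' view that the doubled coefficients came from the method of proof. Like the original results, ours assume independent points and an unlabeled sample drawn from $p$. Dictionary-labeled text need not satisfy either assumption.

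\appendix
\section{Appendix}
We fix notation and recall two standard inequalities, then prove two lemmas, and finally prove the theorems.

\subsection*{Basic Notations and Standard Inequalities}
For $k\ge0$, let
\[
s(k)=C_\ell\Bigl(k^2\sum_{i=1}^C\frac{\pi_i^2}{n_{P_i}}+\frac1{n_U}\Bigr)^{1/2},\qquad v=s(1+\lambda),\qquad w=s(C_\lambda).
\]
Then $v\le w\le C_\ell C_\lambda\chi$. We say that a function $Z$ of the sample has \emph{spread at most $s$} if there are constants $c_j$ with $\sum_jc_j^2\le s^2$ such that replacing the $j$th point changes $Z$ by at most $c_j$. By the triangle inequality, spread is subadditive.

\medskip
\noindent\textbf{McDiarmid's inequality} (\cite{mcdiarmid}; see also \cite[Theorem 6.2 and its proof]{blm}). If $Z$ has spread at most $s$, then for all $h\in\mathbb R$ and $t\ge0$,
\begin{equation}\label{mcd}
\E e^{h(Z-\E Z)}\le e^{h^2s^2/8},\qquad \Pr(Z-\E Z\ge t)\le e^{-2t^2/s^2}.
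\end{equation}

\noindent\textbf{Symmetrization and contraction} (\cite[proof of Theorem 3.3, and Lemma 5.7]{mohri}). Let $\mathcal F$ be a class of functions into $[-C_f,C_f]$, let $\phi$ be $L$-Lipschitz on that interval, and let $\bx_1,\dots,\bx_n\sim q$ be independent. Then
\begin{equation}\label{rad}
\E\sup_{f\in\mathcal F}\Bigl(\frac1n\sum_{j=1}^n\phi(f(\bx_j))-\E\phi(f(\bx_1))\Bigr)
\le2\fR_{n,q}(\phi\circ\mathcal F)\le2L\,\fR_{n,q}(\mathcal F).
\end{equation}

\subsection*{Lemmas}
\begin{Lemma}\label{spread}
For fixed $f$, the spread of $\hat G(f)$ is at most $v$ and that of $\RC(f)$ is at most $w$. The spread of $S=\sup_{f\in\cH}\bigl(R(f)-\RM(f)\bigr)$ is at most $w$.
\end{Lemma}
\begin{proof}
Replacing a point of the $i$th positive sample changes each of $\hat R_P^+(f)$ and $\hat R_P^-(f)$ by at most $C_\ell\pi_i/n_{P_i}$. Replacing an unlabeled point changes $\hat R_U^-(f)$ by at most $C_\ell/n_U$. This proves the claim for $\hat G(f)$. It also shows that $\RM(f)$ and $(1+\lambda)\hat R_P^+(f)$ each change by at most $C_\lambda C_\ell\pi_i/n_{P_i}$ in the first case and $C_\ell/n_U$ in the second. A common bound on changes is inherited by maxima and suprema, hence by $S$ and, through \eqref{penalty}, by $\RC(f)$.
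\end{proof}

\begin{Lemma}\label{linear}
Assume (b) and (c). For real $a_1,a_2,a_3$, let $\hat T=a_1\hat R_P^++a_2\hat R_P^-+a_3\hat R_U^-$ and $T(f)=\E\hat T(f)$. Then
\[
\E\sup_{f\in\cH}\bigl[\hat T(f)-T(f)\bigr]_+\le2L_\ell\bigl((|a_1|+|a_2|)\fR_P+|a_3|\fR_U\bigr).
\]
\end{Lemma}
\begin{proof}
Let $\mathcal F=\cH\cup\{0\}$. Since $\hat T(0)$ is not random, the left side equals $\E\sup_{f\in\mathcal F}(\hat T(f)-T(f))$. The statistic $\hat T$ is a sum of sample means, with $\phi$ equal to $a_1\pi_i\ell(\cdot,i)$, $a_2\pi_i\ell(\cdot,0)$ or $a_3\ell(\cdot,0)$. Bounding the supremum of the sum by the sum of the suprema and applying \eqref{rad} gives the claim with the complexities of $\mathcal F$. These equal the complexities of $\cH$, because (b) makes $\sup_{f\in\cH}\sum_j\sigma_jf(\bx_j)$ non-negative.
\end{proof}

\subsection*{Proof of Theorems \ref{consistency} and \ref{main}}
\begin{proof}[Proof of Theorem \ref{consistency}]
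Let $W=\RC(f)-R(f)$. By \eqref{penalty}, its mean is $\beta=\E[\hat G(f)]_+\ge0$. Since $G(f)\le-\alpha$, Lemma \ref{spread} and \eqref{mcd} give
\[
\beta=\int_0^\infty\Pr(\hat G(f)>t)\,dt
\le\int_0^\infty e^{-2(\alpha+t)^2/v^2}dt
\le e^{-2\alpha^2/v^2}\int_0^\infty e^{-2t^2/v^2}dt
\le\frac{v}{\sqrt2}\,e^{-2\alpha^2/v^2}.
\]
From $(1+\lambda)^2\le2(1+\lambda^2)$ we get $e^{-4\alpha^2/v^2}\le\Delta_f$, so $4\beta^2\le2w^2\Delta_f$. Put $\tau=(1+\Delta_f)w$. By Lemma \ref{spread}, \eqref{mcd} and $\cosh z\le e^{z^2/2}$, for every $h>0$,
\[
\E e^{h|W|}\le\E e^{hW}+\E e^{-hW}
\le2\cosh(h\beta)\,e^{h^2w^2/8}
\le2e^{h^2(w^2+4\beta^2)/8}\le2e^{h^2\tau^2/8}.
\]
Markov's inequality with $h=4t/\tau^2$ yields $\Pr(|W|\ge t)\le2e^{-2t^2/\tau^2}$ for $t>0$. Thus, with probability at least $1-\delta$,
\[
|W|\le\tau\sqrt{\ln(2/\delta)/2}\le(1+\Delta_f)\,C_\delta C_\lambda\chi.
\]
This is the claim when $C_\delta C_\lambda\chi\le K$. Otherwise the claim always holds, because $\RC(f)$ and $R(f)$ both lie in $[0,K]$.
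\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\hat f=\hat f_{CMPU}$ and $S=\sup_{f\in\cH}(R(f)-\RM(f))$. The penalty in \eqref{penalty} is non-negative and $\hat f$ minimizes $\RC$, so
\[
R(\hat f)\le\RM(\hat f)+S\le\RC(\hat f)+S\le\RC(f^*)+S.
\]
By Lemma \ref{spread}, the right side has spread at most $2w\le2C_\ell C_\lambda\chi$. By \eqref{penalty}, its mean is $R(f^*)+\E[\hat G(f^*)]_++\E S$. Hence \eqref{mcd} gives, with probability at least $1-\delta$,
\[
R(\hat f)-R(f^*)\le\E S+\E[\hat G(f^*)]_++2C'_\delta C_\lambda\chi.
\]
Now apply Lemma \ref{linear} to $\hat T=-\RM$ and to $\hat T=\hat G$, using $G(f^*)\le0$ in the second line:
\begin{align*}
\E S&\le4L_\ell\fR_P+2L_\ell\fR_U,\\
\E[\hat G(f^*)]_+\le\E[\hat G(f^*)-G(f^*)]_+&\le(2+2\lambda)L_\ell\fR_P+2L_\ell\fR_U.
\end{align*}
Adding these two estimates proves \eqref{new}.
\end{proof}

\end{document}
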